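\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ltr}{L_{\mathrm{train}}}

\begin{document}
\title{\textbf{At Convergence, the Variance-Limited Exponent Can Be $1/d$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bahri, Dyer, Kaplan, Lee and Sharma predict that the mean test loss of a network of fixed size approaches its infinite-data value at the universal rate $1/D$, where $D$ is the dataset size. They prove this for polynomial losses and a fixed number of steps, and expect it to persist at convergence. We show that it need not. Let the data lie on a closed manifold of dimension $d\ge3$. Take a ReLU network of any depth with at least $d$ first-layer units, a skip connection, a rectified output, and Gaussian initial weights and biases. Train it by gradient flow on the squared loss, with a positive teacher that the skip connection can represent. The gap to the infinite-data loss is then asymptotic to $AD^{-1/d}$, with an explicit $A>0$. For ordinary fully connected ReLU networks, initialized and trained in the same way on a generic continuous teacher, we prove that the late-time variance across training sets is $\Omega(D^{-2/d})$. This becomes $\Omega(D^{-1/d})$ with two or more hidden layers and more than $d$ first-layer units. A shallow classifier with fixed readout, trained by SGD on two orthogonal classes, has exponent exactly $2/d$. In each case the cause is a unit that is active somewhere on the manifold but at no training point.
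\end{abstract}

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Network & Task & Quantity & Rate\\
\midrule
Theorem 1 & deep, skip, rectified output & positive teacher & mean loss gap & $\sim AD^{-1/d}$\\
Theorem 2 & ordinary, one hidden layer & generic teacher & variance over data & $\Omega(D^{-2/d})$\\
Theorem 2 & ordinary, deeper & generic teacher & variance over data & $\Omega(D^{-1/d})$\\
Theorem 3 & shallow, fixed readout & orthogonal classes & mean loss gap & $\sim A'D^{-2/d}$\\
\bottomrule
\end{tabular}
\caption{\small\textbf{Late-time dataset scaling at fixed model size.} The variance-limited prediction is $1/D$ in every row. The $1/d$ rows require at least $d$ first-layer units (Theorem 1) or $d+1$ (Theorem 2).}
\end{table}

Bahri et al.~\cite{bahri} sort neural scaling laws into two kinds. When the model is much larger than the dataset, the loss is \emph{resolution-limited}, and its exponent reflects the dimension $d$ of the data manifold. When the dataset is much larger than the model, the loss is \emph{variance-limited}, and its exponent is $1$ whatever the data or architecture. The second law is the universal one, but its proof holds the training time fixed. Can that restriction be removed? Or can a model with finitely many parameters keep sensing the dimension of its data as $D\to\infty$?

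We show that it can, and that the restriction is therefore necessary. At convergence, a network of fixed size can approach its limit at the rate $D^{-1/d}$ that appears in \cite{bahri} as a bound for the opposite regime.

\section{Dataset scaling at fixed model size}

\subsection{Fixed training time}
After a fixed number of smooth updates, the weights are a smooth function of sample averages. These averages fluctuate by $D^{-1/2}$. The linear effect on the loss has mean zero, which leaves a correction of order $1/D$.

\subsection{Training to convergence}
Consider a ReLU unit whose initial preactivation has a small positive maximum $s$ on the manifold. If the small cap on which it is active contains a training point, the unit can grow and eventually lower the loss by a constant. If the cap contains none, the unit receives no gradient.

Near a smooth maximum the cap has mass of order $s^{d/2}$, so the sample is likely to miss it when $s\lesssim D^{-2/d}$. In a deeper layer the maximum can sit where $d$ kinks meet. The cap then has mass of order $s^d$, and the threshold is $D^{-1/d}$. A random bias puts $s$ in this window with probability proportional to its length. Such units grow very slowly, which is why an analysis at fixed time does not see them.

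\subsection{Summary of contributions}
\begin{enumerate}
\item We find the leading term $AD^{-1/d}$ of the mean loss gap for a family of deep networks with a rectified output and all layers trained. We also give a lower bound of order $D^{-2/d}$ that is uniform in width under the usual initialization (Theorem~\ref{thm:exact}).
\item For ordinary ReLU networks with random biases and generic teachers, we show that the $O(1/D)$ variance bound behind the law fails after a training time sublinear in $D$. For a generic $C^r$ initialization density and $d>2r+2$, the law for the mean clipped loss fails too (Theorem~\ref{thm:general}).
\item We obtain exponent $2/d$ for a classifier with linear output trained by SGD. The activation may be infinitely smooth, so smoothness does not restore the law (Theorem~\ref{thm:sgd}).
\end{enumerate}

\subsection{Related works}
The supplement of \cite{bahri} proves the $1/D$ law for polynomial losses at fixed time, and extends it informally to training that ends in a local minimum. It also gives two one-parameter exceptions, one with a loss unbounded below and one with a singular gradient. We contradict none of its theorems. Our results concern the informal extension, and use neither of those pathologies.

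Mei, Bai and Montanari~\cite{mbm} match the nondegenerate critical points of smooth population and empirical risks. Hanin and Zlokapa~\cite{hz} derive a variance-limited law for Bayesian deep linear networks. Watanabe~\cite{wat} gives a singular, misspecified Bayesian model with exponent $2/3$. For the companion law in width, Vyas et al.~\cite{vyas} measure task-dependent exponents late in training.

Dead units are a known cause of training failure \cite{lu,cjr,vys}, and Steinwart~\cite{stein} relates them to the convex hull of the data. Holzm\"uller and Steinwart~\cite{hs} prove that gradient descent on shallow ReLU networks can be inconsistent. These works ask whether training fails. We ask how fast the loss approaches its own limit, and we know of no earlier dimension-dependent rate for this at fixed model size.

Several of our tools are borrowed. The exponent $2/d$ is that of the mean width deficit of a random inscribed polytope~\cite{muller}; see also \cite{sw}. Distance to the teacher is a standard Lyapunov function for one neuron \cite{fcg,vys}. The layerwise conservation law is from \cite{dhl}. The monotonicity used in Theorem~\ref{thm:sgd} is that of orthogonally separable data~\cite{pl}.

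\section{Three late-time scaling laws}

Throughout, $\cM\subset\R^n$ is a compact, connected, smooth submanifold without boundary, of dimension $d\ge3$. The input law $\nu$ has a continuous positive density $\rho$ on $\cM$. The training set $S$ consists of $D$ independent inputs with noiseless labels, and is independent of the initialization. Unless stated otherwise, $\sigma(z)=\max(z,0)$. We write $\varphi$ for the standard normal density.

As in \cite{bahri}, $L(D,T)$ is the test loss at time $T$, averaged over $S$ and the initialization. We let $L(D)$ be any limit point of $L(D,T)$ as $T\to\infty$, and $L(\infty)=\lim_D L(D)$. \emph{Gradient flow} means an absolutely continuous solution of $\dot\theta\in-\partial\Ltr(\theta)$, where $\partial$ is the Clarke subdifferential and
\[
\Ltr(\theta)=\frac1{2D}\sum_{i=1}^D\big(f_\theta(x_i)-F(x_i)\big)^2 .
\]
The results hold for every measurable choice of solution. Proofs are in the supplement.

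\subsection{An exact law for deep networks}

Consider the student and teacher
\begin{equation}\label{eq:model}
f_\theta(x)=\sigma\big(b+\zeta(x)\big),\qquad
\zeta(x)=w\cdot x+a\cdot\psi(x)+g(x),\qquad
F(x)=b^*+w^*\cdot x+a^*\cdot\psi(x).
\end{equation}
Here $g$ is a fully connected ReLU network with at least one hidden layer, hidden biases and a linear readout. The vector $\psi$ is a fixed finite list of smooth features, which may be empty. We assume $F>0$ on $\cM$. All parameters are trained by gradient flow. They start as independent centered Gaussians with positive variances, equal to $1$ for $b$ and $w$.

We will see that this network does one of two things, up to a negligible event. If its initial output vanishes on $S$, it never moves. Otherwise it fits the data exactly. The learning curve is therefore determined by the highest peak of the initial function $\zeta$. Define its height and bluntness by
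\begin{equation}\label{eq:kappa}
h=\max_\cM\zeta,\qquad \kappa=\lim_{s\downarrow0}s^{-d}\,\nu\{\zeta\ge h-s\}\in(0,\infty].
\end{equation}

\begin{thm}\label{thm:exact}
For the model \eqref{eq:model}, the limit \eqref{eq:kappa} exists, and $L(\infty)=L_0\,\Prob(b+h<0)$ with $L_0=\frac12\int F^2d\nu$.
\begin{enumerate}
\item[(a)] If the first hidden layer has at least $d$ units, then
\[
L(D)-L(\infty)\sim A\,D^{-1/d},\qquad A=L_0\,\Gamma(1+1/d)\,\E\big[\varphi(h)\kappa^{-1/d}\big]\in(0,\infty).
\]
\item[(b)] For any widths and depth, suppose that $\sup_\cM|a\cdot\psi+g|\le R$ with probability at least $1/2$ at initialization. Then $L(D)-L(\infty)\ge cD^{-2/d}$ for all $D\ge D_0$, where $c>0$ and $D_0$ depend only on $\cM,\nu,F$ and $R$.
\end{enumerate}
\end{thm}

Part (b) shows that widening the network does not remove the effect. Fix the depth and the variances of $a$ and the biases, and take equal hidden widths with weight variances inversely proportional to fan-in. Given the hidden layers, $g$ is a Gaussian process. Its variance at a point, and the Lipschitz constant of its canonical metric, are bounded in probability uniformly in width, by the usual operator norm bound for Gaussian matrices. By the Sudakov--Fernique inequality, one $R$ then serves for all widths.

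\subsection{A lower bound for ordinary networks}

Now let $f_\theta$ be any fully connected ReLU network with at least one hidden layer, a linear output, and biases in every layer. All parameters are trained by gradient flow. The initialization has a continuous positive density $\pi$, for example a Gaussian one. If the first hidden layer has $n_1$ units, set
\[
\gamma=\frac2{d+k},\qquad
k=\begin{cases}0&\text{with one hidden layer},\\ \min(d,n_1-1)&\text{with two or more.}\end{cases}
\]
Thus $\gamma\le2/d$ always, and $\gamma=1/d$ for deep networks with $n_1>d$.

The teacher $F:\cM\to[-1,1]$ is continuous. We assume only that it differs from its mean at some extreme point of the convex hull of $\cM$. This condition is open and dense, and on a sphere it says that $F$ is not constant. At test time we clip predictions to $[-1,1]$. Fix any training times $T_D\ge D^{1-\gamma}$. Let $f_{S,\theta}$ be the clipped predictor at time $T_D$ from the initialization $\theta$, and put $L(D\mid\theta)=\frac12\E_S\|f_{S,\theta}-F\|^2_{L^2(\nu)}$.

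We cannot follow these dynamics to the end. It is enough to follow one barely active unit until it has lowered the training loss by a constant, because that loss never rises again.

\begin{thm}\label{thm:general}
In this setting there is $c>0$, independent of $D$, such that the following hold.
\begin{enumerate}
\item[(a)] For all large $D$,
\[
\E_\theta\E_S\big\|f_{S,\theta}-\E_Sf_{S,\theta}\big\|_{L^2(\nu)}^2\ge cD^{-\gamma}.
\]
\item[(b)] For all large $D$, the initializations with $L(D\mid\theta)\ge c+\limsup_{D'\to\infty}L(D'\mid\theta)$ have probability at least $cD^{-\gamma}$.
\item[(c)] Let $r\ge0$ be an integer and $\alpha>(r+1)\gamma$. Let $X$ be the Banach space of $C^r$ functions supported in a sufficiently large closed ball of parameters. For all small $\chi\in X$ outside a meagre set, the initialization density proportional to $\pi+\chi$ satisfies
\[
\limsup_{D\to\infty}D^\alpha\big|\E_\theta L(D\mid\theta)-\lambda\big|=\infty\qquad\text{for every }\lambda\in\R .
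\]
\end{enumerate}
\end{thm}

Clipping cannot increase variance, so (a) also holds without it. The derivation in \cite{bahri} starts from the statement that this variance is $O(1/D)$. Part (c) with $\alpha=1$ shows that its conclusion also fails for generic $C^r$ initializations whenever $(r+1)\gamma<1$. For deep networks with $n_1>d$, this means $d>r+1$.

\subsection{Cross-entropy loss and SGD}

Our last example has a linear output, a Gaussian initialization and discrete updates. Two manifolds $\cM_\pm$ as above carry the labels $\pm1$, and each has mass $1/2$. Assume that
\begin{equation}\label{eq:orth}
1+x\cdot x'>0\ \text{ within a class},\qquad 1+x\cdot x'=0\ \text{ across classes}.
\end{equation}
For example, take unit spheres centered at $\pm e_0$, for a unit vector $e_0$, whose directions are orthogonal to each other and to $e_0$. The network is
\[
f(x)=\sum_{j=1}^m\sigma(z_j^+(x))-\sum_{j=1}^m\sigma(z_j^-(x)),\qquad z_j^\pm(x)=w_j^\pm\cdot x+b_j^\pm ,
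\]
with independent standard Gaussian initial weights and biases. Here $\sigma$ may be any convex Lipschitz function whose zero set is $(-\infty,0]$, and $\sigma'$ is its left derivative. This includes the ReLU, and also $C^\infty$ functions with all derivatives bounded. We minimize $\log(1+e^{-yf(x)})$ with any constant step size, using full batches or any sequence of fixed-size batches that visits every example infinitely often.

For standard Gaussian $(w,b)$, let $h_\pm=\max_{\cM_\pm}w\cdot x$ and $q_\pm=\Prob(b+h_\pm<0)$. Almost surely the maximum is attained at a single point $x_\pm$, where the Hessian $H_\pm$ of $-w\cdot x$ on $\cM_\pm$ is positive definite. Put $\kappa_\pm=2^{d/2}V_d\,\rho(x_\pm)/\sqrt{\det H_\pm}$, where $V_d$ is the volume of the unit ball in $\R^d$.

\begin{thm}\label{thm:sgd}
Under \eqref{eq:orth}, for every $m\ge1$ we have $L(D)-L(\infty)\sim A'D^{-2/d}$, where
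\[
A'=\frac{m\log2}{2}\,\Gamma(1+2/d)\sum_\pm q_\pm^{m-1}\,\E\big[\varphi(h_\pm)\kappa_\pm^{-2/d}\big]\in(0,\infty).
\]
\end{thm}

The constant depends on the curvature of the data, but not on the activation, step size or batch size.

\section{Discussion}

The taxonomy of \cite{bahri} assigns an exponent according to which of the model and the dataset is larger. Our results show that training time must enter as well. A finite sample perturbs the minimum that training reaches, and it also helps decide which minimum is reached. Through dead units, this second effect depends on how finely the sample resolves the manifold. In our examples it dominates the first.

\subsection{Limitations}
The slow terms come from rare initializations. They govern the mean loss, which is the quantity in the law, but an average over a few runs can miss them. We use random biases and activations that vanish on a half-line. Zero initial biases, leaky ReLU and tanh are not covered.

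The exact laws require special tasks. For ordinary networks and general teachers we prove only lower bounds. There we do not exclude a cancellation in the mean loss for one particular initialization density, such as the Gaussian. The constants we obtain in Theorems~\ref{thm:general} and~\ref{thm:sgd} decay quickly with width, unlike the one in Theorem~\ref{thm:exact}(b).

\section{Outlook}
In an underparameterized model where every unit is useful, losing one unit should raise the loss even when the others are alive. We therefore expect the same mechanism to operate in ordinary networks with a constant that is only polynomially small in width. Proving this would require control of the minima reached by the remaining units. It would also be useful to know whether a data-dependent initialization, or the resetting of dead units, restores the exponent $1$.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplemental Material}\end{center}
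\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminaries}

Positive constants $c,C$ may change from line to line and never depend on $D$. We write $a\asymp b$ for $cb\le a\le Cb$. We use three standard facts.

\begin{enumerate}
\item[(F1)] Along a Clarke gradient flow of a locally Lipschitz semialgebraic function, the function has derivative $-|\dot\theta|^2$ almost everywhere \cite[Section 5]{ddkl}. So $\Ltr$ is nonincreasing and solutions exist for all time. By the sum and chain rules \cite[Section 2.3]{clarke}, almost everywhere
\[
\dot\theta\in\frac1D\sum_i\big(F(x_i)-f_\theta(x_i)\big)\,\partial_\theta f_\theta(x_i).
\]
\item[(F2)] A semialgebraic family of sets has finite VC dimension, and a uniformly bounded semialgebraic family of functions obeys the uniform law of large numbers. For a VC family, let $\varepsilon_S$ be the supremum of $\nu(B)$ over members $B$ disjoint from $S$. With probability $1-\delta$ we have $\varepsilon_S\le C\log(2D/\delta)/D$; see \cite{ab}. Hence $\E\varepsilon_S^p=O((\log D/D)^p)$ for all $p>0$. Balls of radius $r\le\operatorname{diam}\cM$ centered on $\cM$ have mass $\asymp r^d$. So the covering radius $r_S=\max_{x\in\cM}\operatorname{dist}(x,S)$ satisfies $\E r_S^p=O((\log D/D)^{p/d})$.
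\item[(F3)] For almost every $w$, the function $w\cdot x$ has a unique maximizer on $\cM$, and the maximum is nondegenerate. This follows from almost everywhere differentiability of the support function and from Sard's theorem. Call such maximizers \emph{regular}. Perturbing $w$ shows that they are dense among the exposed points of the convex hull. By Straszewicz's theorem \cite[Theorem 18.6]{rock}, they are dense among its extreme points.
\end{enumerate}

The first lemma converts the mass of a cap into the probability that the sample misses it.

\begin{lemma}\label{lem:cap}
Let $\zeta$ be a random continuous function on $\cM$ with maximum $h$, and put $\mu(s)=\nu\{\zeta\ge h-s\}$. Let $b$ be standard normal, with $b,\zeta,S$ independent. Let $\gamma>0$, and suppose that almost surely
\[
\lim_{s\downarrow0}s^{-1/\gamma}\mu(s)=\kappa\in(0,\infty],\qquad \mu(s)\ge c\min\{1,(s/\Lambda)^{1/\gamma}\},
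\]
where $\Lambda>0$ has finite mean. Then
\[
D^\gamma\,\Prob\big(b+\max_S\zeta<0\le b+h\big)\longrightarrow\Gamma(1+\gamma)\,\E[\varphi(h)\kappa^{-\gamma}]<\infty .
\]
\end{lemma}
\begin{proof}
With $s=b+h$, the probability equals $\E\int_0^\infty\varphi(s-h)(1-\mu(s))^Dds$. The range $s>\Lambda$ contributes at most $e^{-cD}$. On the rest, substitute $s=uD^{-\gamma}$. The integrand tends to $\varphi(h)\exp(-\kappa u^{1/\gamma})$. It is bounded by $\exp(-c(u/\Lambda)^{1/\gamma})$, whose integral over $u$ is $C\Lambda$. Dominated convergence gives the claim.
\end{proof}

The second lemma builds peaks whose shape survives perturbation. Let $x^*$ be the regular maximizer of a linear function $\ell_0$, and let $0\le k\le d$. Let $(u_1^\circ,\dots,u_k^\circ,y_1,\dots,y_{d-k})$ be orthonormal coordinates of the projection of $x-x^*$ onto $T_{x^*}\cM$. Consider
\begin{equation}\label{eq:peak}
\zeta=\ell+\sum_{j=1}^kv_j\sigma(u_j),
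\end{equation}
where the $u_j$ are affine and $\ell$ lies in a fixed finite-dimensional space of smooth functions containing the affine ones.

\begin{lemma}\label{lem:peak}
Let the parameters of \eqref{eq:peak} be sufficiently close to $u_j=u_j^\circ$, $v_j=-2$, $\ell=\ell_0+\sum_ju_j^\circ+\mathrm{const}$. Then $h=\max_\cM\zeta$ depends smoothly on them. Moreover $\nu\{\zeta>h-s\}$ and $\nu\{\zeta\ge h-s\}$ are both $\asymp s^{(d+k)/2}$, uniformly in the parameters and in $0<s\le1$.
\end{lemma}
\begin{proof}
At the base parameters $\zeta=\ell_0-\sum_j|u_j^\circ|+\mathrm{const}$, whose only maximizer is $x^*$. For nearby parameters and small $s$, the cap therefore lies in a small box around $x^*$ on which $(u,y)$ are smooth coordinates. On this box we may assume $\partial\ell/\partial u_j\in[3/4,5/4]$ and $v_j\in[-9/4,-7/4]$. It follows that $\zeta(0,y)-\zeta(u,y)\asymp|u|$.

The function $y\mapsto\zeta(0,y)$ is a smooth perturbation of the restriction of $\ell_0$ to $\{u^\circ=0\}$. It thus has a nondegenerate maximum at a point $y_*$ that depends smoothly on the parameters. So $h=\zeta(0,y_*)$ is smooth, and $h-\zeta(u,y)\asymp|u|+|y-y_*|^2$. The cap has mass $\asymp s^{k+(d-k)/2}$ for small $s$, and monotonicity extends this to $s\le1$.
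\end{proof}

\section{Proof of Theorem 1}

Write $z=b+\zeta$, $z_i=z(x_i)$, $F_i=F(x_i)$ and $F_{\min}=\min_\cM F>0$. At initialization, let
\[
q_D=\Prob(\max_Sz<0),\qquad q_\infty=\Prob(\max_\cM z<0).
\]
Then $q_D\downarrow q_\infty$, since an infinite sample is almost surely dense. The event $\max_Sz=0$ has probability zero.

\subsection{The trajectory is bounded}
Let $v$ be the readout weights of $g$, and put $\omega=(b,w,a,v)$ and $\omega^*=(b^*,w^*,a^*,0)$. The function $z_i$ is linear in $\omega$, and $(\omega-\omega^*)\cdot\nabla_\omega z_i=z_i-F_i$. By (F1), $\dot\omega=D^{-1}\sum_i\tau_i(F_i-\sigma(z_i))\nabla_\omega z_i$ with $\tau_i\in\partial\sigma(z_i)$. Since $\sigma(z_i)=z_i$ whenever $\tau_i>0$,
\begin{equation}\label{eq:lyap}
\frac{d}{dt}\,\frac12|\omega-\omega^*|^2=-\frac1D\sum_i\tau_i(z_i-F_i)^2\le-\frac1D\sum_{i:\,z_i>0}(z_i-F_i)^2 .
\end{equation}

Let $(W_l,b_l)$, $1\le l\le H$, be the hidden layers, and set $W_{H+1}=v$. The loss is invariant under $(W_l,b_l,W_{l+1})\mapsto(e^sW_l,e^sb_l,e^{-s}W_{l+1})$. Every gradient, and hence every Clarke subgradient, is orthogonal to the generator of this symmetry. So $|W_l|^2+|b_l|^2-|W_{l+1}|^2$ is conserved, in Frobenius norms.

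By \eqref{eq:lyap} and downward induction on $l$, we get $|\theta(t)|\le C(1+|\theta(0)|)$. There is therefore a polynomial $\Lambda$ in $|\theta(0)|$ that bounds $F$, $|z|$ and the Lipschitz constant of $z$ on $\cM$ at all times. It has finite moments and is independent of $S$.

\subsection{Two outcomes}
\emph{Case 1: $\max_Sz<0$ initially.} The training loss is locally constant, so nothing moves. With $p=\nu\{z>0\}$, the test loss lies between $L_0-\frac12p\max F^2$ and $L_0+2\Lambda^2p$. Given the initialization, this case has probability at most $(1-p)^D$, and $p(1-p)^D\le1/D$. Its contribution to $L(D,T)$ is thus $L_0q_D+O(1/D)$. Since the other case contributes a nonnegative amount, we also have
\begin{equation}\label{eq:lower}
L(D,T)\ge L_0q_D-\frac{\max F^2}{2D}\qquad\text{for all }T.
\end{equation}

\emph{Case 2: $\max_Sz>0$ initially.} Assume first that $2\Lambda r_S<F_{\min}$. The right side of \eqref{eq:lyap} is integrable in time. So it tends to zero along some sequence $t_j\to\infty$, along which we may assume $\theta(t_j)\to\bar\theta$. At $\bar\theta$, each training point has either $z_i\le0$ or $z_i=F_i$.

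The two types cannot both occur. The closed balls of radius $r_S$ about $S$ cover the connected set $\cM$, so two points of different types would lie within distance $2r_S$. Their values of $z$ would differ by at least $F_{\min}$, contradicting the Lipschitz bound.

Nor can all points have $z_i\le0$. In that case, by continuity, $0<\max_iz_i<F_{\min}$ at some finite time. At that time
\[
\Ltr<\frac1{2D}\sum_iF_i^2=\Ltr(\bar\theta),
\]
which contradicts (F1).

Hence $\Ltr(\bar\theta)=0$, and by monotonicity every limit point of the trajectory interpolates the data. The sets $\{f_\theta\ne F\}$ form a semialgebraic family in the variables $(x,\psi(x))$. With $\varepsilon_S$ as in (F2) for this family, every limit point has test loss at most $2\Lambda^2\varepsilon_S$.

If instead $2\Lambda r_S\ge F_{\min}$, the test loss is at most $2\Lambda^2\le2\Lambda^2(2\Lambda r_S/F_{\min})^d$. Both bounds have mean $O(\log D/D)$ by (F2) and independence. The reverse Fatou lemma, together with Case 1, gives
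\begin{equation}\label{eq:reduce}
L(D)=L_0q_D+O(\log D/D).
\end{equation}
In particular $L(\infty)=L_0q_\infty$.

\subsection{Part (a)}
The initial function $\zeta$ is a smooth function plus a piecewise affine one. At each $x\in\cM$ we thus have $\zeta(\exp_xu)=\zeta(x)+\zeta'_x(u)+O(|u|^2)$, where $\zeta'_x$ is Lipschitz and positively homogeneous on $T_x\cM$. At a maximizer, $\zeta_x'\le0$.

Suppose that $\zeta'_x(u)=0$ for some maximizer $x$ and some $u\ne0$. Then $\{\zeta'_x>-1\}$ contains a tube around a ray and has infinite volume. Rescaling by $s$ and applying Fatou's lemma gives $\kappa=\infty$. Otherwise $\zeta$ falls off linearly at every maximizer. The maximizers are then isolated, hence finite in number, and dominated convergence gives
\[
\kappa=\sum_{x:\,\zeta(x)=h}\rho(x)\operatorname{vol}\{u\in T_x\cM:\zeta'_x(u)>-1\}.
\]
So the limit \eqref{eq:kappa} exists for any widths. The cap $\{\zeta\ge h-s\}$ contains a ball of radius $s/\Lambda$. Lemma~\ref{lem:cap} with $\gamma=1/d$, combined with \eqref{eq:reduce}, yields $D^{1/d}(L(D)-L(\infty))\to A<\infty$.

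It remains to show that $\kappa<\infty$ with positive probability. Take $k=d$ in Lemma~\ref{lem:peak}. Give $d$ first-layer units the preactivations $u_j^\circ$, and use large biases to make every other hidden unit strictly active on $\cM$. Choose the later weights so that each $\sigma(u_j^\circ)$ has total coefficient $-2$. Take $a=0$, and choose $w$ to supply the required $\ell$. On an open neighborhood of these parameters, $\zeta$ has the form \eqref{eq:peak} and the lemma gives $\kappa<\infty$. Hence $A>0$.

\subsection{Part (b)}
In this subsection constants depend only on $\cM,\nu$ and $R$. Condition on $G=a\cdot\psi+g$ with $\sup|G|\le R$. The functions
\[
h(w)=\max_{x\in\cM}\,(w\cdot x+G(x)),\qquad h_S(w)=\max_{x\in S}\,(w\cdot x+G(x))
\]
are convex and $C$-Lipschitz, and are bounded by $C$ on $[0,2]^n$. Put $\Xi=h-h_S\ge0$. Gaussian densities are bounded below on compact sets, so
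\begin{equation}\label{eq:xi}
\Prob(b+h_S<0\le b+h\mid G)\ge c\,\E_S\int_{[0,2]^n}\Xi\,dw .
\end{equation}

Let $e$ be a coordinate vector and $0<t\le1$. By convexity, almost everywhere
\[
0\le\frac{h(w+te)-h(w)}t-\partial_eh(w)\le\partial_eh(w+te)-\partial_eh(w).
\]
The integral of the right side over $[0,1]^n$ reduces to two slabs of thickness $t$, so it is at most $Ct$. The same holds for $h_S$. Subtracting, and summing over $e$, gives
\[
\int_{[0,1]^n}|\nabla\Xi|\,dw\le\frac Ct\int_{[0,2]^n}\Xi\,dw+Ct .
\]

For almost every $w$, the gradient $\nabla h(w)$ is a point of $\cM$ that does not depend on $S$, while $\nabla h_S(w)\in S$. Since balls of radius $r$ have mass at most $Cr^d$,
\[
\E_S|\nabla\Xi(w)|\ge\E_S\operatorname{dist}(\nabla h(w),S)\ge cD^{-1/d}.
\]
Taking $t$ to be a small multiple of $D^{-1/d}$ shows that the right side of \eqref{eq:xi} is at least $cD^{-2/d}$. Thus $q_D-q_\infty\ge cD^{-2/d}$. Part (b) now follows from \eqref{eq:lower}, because $d\ge3$. \qed

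\section{Proof of Theorem 2}

Let $\bar F=\int F\,d\nu$ and $L_1=\frac12\int(F-\bar F)^2d\nu$. Note that $\gamma<1$. Test losses in this section are those of clipped predictors.

\subsection{The fate of a barely active unit}

\begin{lemma}\label{lem:layer}
One can write $\theta=(\xi,b)$, with $b$ a hidden bias, and find a ball $U$, a smooth function $h$ on $U$ and constants $s_0,\Delta,C>0$ with the following property. Let the initialization satisfy $\xi\in U$ and $s:=b+h(\xi)\in(0,s_0)$. Then:
\begin{enumerate}
\item[(i)] With probability at least $(1-Cs^{1/\gamma})^D-o(1)$, the test loss is at least $L_1-\Delta$ at all times.
\item[(ii)] With probability at least $1-C/(Ds^{1/\gamma})-o(1)$, the test loss is at most $L_1-2\Delta$ at all times $T\ge Cs^{1-1/\gamma}$.
\end{enumerate}
The $o(1)$ terms tend to zero as $D\to\infty$, uniformly in the initialization.
\end{lemma}

\begin{proof}
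\emph{Step 1: a base point.} By (F3) and the assumption on $F$, some regular point $x^*$ has $F(x^*)\ne\bar F$. Changing the signs of $F$ and the output layer if necessary, write $F(x^*)=\bar F+4\eta$ with $\eta>0$. Fix a neighborhood $N$ of $x^*$ in $\cM$ such that $F(x)\ge\bar F+3\eta$ and $1+x\cdot x'\ge1/2$ for all $x,x'\in N$.

We single out one unit, the \emph{gate}, with preactivation $z=b+\zeta$. If $k=0$, it lies in the first hidden layer and $\zeta=w\cdot x$. If $k\ge1$, it lies in the second, and $\zeta=\sum_{j=0}^kv_j\sigma(u_j)$ with $u_0>0$ on $\cM$. In both cases $\zeta$ has the form \eqref{eq:peak}.

Define $\theta^\circ$ as follows. Give $\zeta$ the base parameters of Lemma~\ref{lem:peak}, and set $b=-\max\zeta$. Connect the gate to the output by a chain with weights $1$, passing through one strictly active unit in each later hidden layer. Make all remaining hidden units strictly inactive on $\cM$. Choose the output bias so that $f_{\theta^\circ}\equiv\bar F$.

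On a small closed ball $B$ about $\theta^\circ$ we then have
\[
f_\theta(x)=J(\omega)+Q(\omega)\,\sigma(z_\vartheta(x))\qquad(x\in\cM).
\]
Here $\vartheta$ collects the parameters of $z$, and $\omega$ those of the chain and the output bias. The other parameters have zero gradient. The functions $J,Q$ are polynomials, and $|\nabla J|\ge1$ because of the output bias. Shrink $B$ so that, throughout $B$, Lemma~\ref{lem:peak} applies and
\[
\tfrac12\le Q\le2,\qquad |J-\bar F|\le\eta,\qquad |f_\theta-\bar F|\le\eta,\qquad z\le-c_0<0\ \text{ off }N.
\]
Let $h(\xi)=\max_\cM\zeta$, so that $s=\max_\cM z$.

We will choose a small $\delta<\min(c_0,1/2)$ and then a much smaller $\epsilon$. Constants $c,C$ depend on neither. Take $U$ and $s_0\le\epsilon$ so that the initializations considered lie within $\epsilon$ of $\theta^\circ$. Let $\bar F_S$ be the sample mean of $F$. We work on the event $|\bar F_S-\bar F|\le\epsilon$, which has probability $1-o(1)$.

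\emph{Step 2: the gate only opens.} While $\theta\in B$, (F1) gives
\[
\dot\vartheta=\sum_i\lambda_in_i,\qquad \lambda_i=\frac QD\,\tau_i\,(F(x_i)-f_\theta(x_i)),\qquad\tau_i\in\partial\sigma(z(x_i)),\quad n_i\in\partial_\vartheta z(x_i).
\]
Only points of $N$ can have $\tau_i>0$, and there $F-f_\theta\ge2\eta$. So all $\lambda_i\ge0$, and $\dot b=\sum_i\lambda_i$. Put $\beta(t)=(b(t)-b(0))/2$, and let $p(t)$ be the fraction of training points with $z>0$. We claim that
\begin{equation}\label{eq:gate}
\dot\beta\ge cp,\qquad|\dot\vartheta|\le C\dot\beta,\qquad\dot z(x)\ge\dot\beta\quad\text{for }x\in N.
\end{equation}
The first two are immediate. For $k=0$, the third follows from $\dot z(x)=\sum_i\lambda_i(1+x_i\cdot x)$. For $k\ge1$, there are $\tau_{ij}\in[0,1]$ with
\[
\dot v_j=\sum_i\lambda_i\sigma(u_j(x_i))\ge0,\qquad
v_j\dot u_j(x)=v_j^2\sum_i\lambda_i\tau_{ij}(1+x_i\cdot x)\ge0 .
\]
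So each $v_j\sigma(u_j(x))$ is nondecreasing, and $\dot z(x)\ge\dot b\ge\dot\beta$.

\emph{Step 3: the other parameters stay close.} Let $m(t)=D^{-1}\sum_i\sigma(z(x_i))$ and $e(t)=\bar F_S-J$. By \eqref{eq:gate}, $m$ is nondecreasing and $m\le Cp\le C\dot\beta$. The flow gives $\dot\omega=e\nabla J+O(m)$, and hence $\frac d{dt}|e|\le-|e|+Cm$. Since $|e(0)|\le C\epsilon$,
\begin{equation}\label{eq:close}
|e(t)|\le C(\epsilon+m(t)),\qquad\int_0^t|e|\le C(\epsilon+\beta(t)),\qquad|\theta(t)-\theta^\circ|\le C(\epsilon+\beta(t)).
\end{equation}
For small $\delta$, the trajectory therefore cannot leave $B$ while $\beta\le\delta$.

\emph{Step 4: an empty cap.} By Lemma~\ref{lem:peak}, with probability at least $(1-Cs^{1/\gamma})^D$ all training points start with $z<0$. Then $\vartheta$ never moves and $\beta\equiv0$. By \eqref{eq:close}, $|f_\theta-\bar F|\le C\epsilon$ forever, so the test loss stays above $L_1-C\epsilon$.

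\emph{Step 5: an occupied cap.} Let $\hat\mu(u)$ be the fraction of training points with $\zeta>h-u$ at initialization. Apply Chebyshev's inequality and Lemma~\ref{lem:peak} at the values $u=2^js\le1$, and sum over $j\ge0$. With probability at least $1-C/(Ds^{1/\gamma})$, we obtain $\hat\mu(u)\ge cu^{1/\gamma}$ for all $u\in[s,1]$.

Work on this event, with $\beta\le\delta$. The points counted by $\hat\mu(s+\beta)$ start with $z>-\beta>-c_0$, so they lie in $N$. By \eqref{eq:gate} they are now active, and $\dot\beta\ge c(s+\beta)^{1/\gamma}$. Hence $\beta$ reaches $\delta$ at a time $t_1\le Cs^{1-1/\gamma}$. At that time
\[
c\,\delta^{1+1/\gamma}\le\tfrac\delta2\,\hat\mu(s+\delta/2)\le m\le C\delta .
\]
At each training point, since $F-J$ and $F-f_\theta$ are at least $2\eta$ on $N$,
\[
(F-f_\theta)^2=(F-J)^2-Q\sigma(z)\big[(F-J)+(F-f_\theta)\big]\le(F-J)^2-2\eta\,\sigma(z).
\]
Let $\hat L_1$ be half the sample variance of $F$. Averaging, and using \eqref{eq:close}, gives
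\[
\Ltr(\theta(t_1))\le\hat L_1+\tfrac12e^2-\eta m\le\hat L_1+C\epsilon^2+Cm^2-\eta m .
\]
Fix $\delta$ so small that $Cm^2\le\eta m/2$. Then $\eta m/2\ge4\Delta$ for some $\Delta>0$ that does not depend on $\epsilon$. Now fix $\epsilon<1$ with $C\epsilon\le\Delta$. Step 4 then gives (i).

By (F1), $\Ltr\le\hat L_1-3\Delta$ at all times after $t_1$, wherever the trajectory goes. Clipping can only lower this loss. By (F2), with probability $1-o(1)$ we have $\hat L_1\le L_1+\Delta/2$, and the clipped training and test losses differ by at most $\Delta/2$ for all parameters at once. This proves (ii).
\end{proof}

\subsection{Averaging over the initialization}
The map $(\xi,b)\mapsto(\xi,s)$ is smooth with Jacobian $1$, and $\pi$ is bounded below on the region in Lemma~\ref{lem:layer}. So for any interval $I\subset(0,s_0)$, the set $\{\xi\in U,\ s\in I\}$ has probability at least $c|I|$.

Fix a large constant $K$. If $Ds^{1/\gamma}\ge K$, then $Cs^{1-1/\gamma}\le C(D/K)^{1-\gamma}\le T_D$, so (ii) applies at time $T_D$. Test losses lie in $[0,2]$. For large $D$, the lemma therefore gives
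\begin{equation}\label{eq:two}
L(D\mid\theta)\ge L_1-\tfrac54\Delta\quad\text{if }Ds^{1/\gamma}\le1/K,\qquad
L(D\mid\theta)\le L_1-\tfrac74\Delta\quad\text{if }Ds^{1/\gamma}\ge K.
\end{equation}

\emph{Part (a).} If $K\le Ds^{1/\gamma}\le2K$, both outcomes in Lemma~\ref{lem:layer} have probability at least $c$. So with probability at least $c^2$, two independent samples give test losses that differ by at least $\Delta$. The two clipped predictors are then at $L^2$ distance at least $\Delta/2$. The variance is half the mean squared distance between independent copies, so it is bounded below for these $\theta$. They have probability at least $cD^{-\gamma}$.

\emph{Part (b).} Put $s_D=(KD)^{-\gamma}$, and take $0<s\le s_D$. Apply the first inequality of \eqref{eq:two} at $D$ and the second at all large $D'$.

\emph{Part (c).} Let $K'=\lceil2^{1/\gamma}K^2\rceil$, and define the linear functional
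\[
\Phi_D(\chi)=\int\chi(\theta)\,\big[L(D\mid\theta)-L(K'D\mid\theta)\big]\,d\theta .
\]
By \eqref{eq:two}, the bracket is at least $\Delta/2$ when $\xi\in U$ and $s_D/2\le s\le s_D$. Take $\chi=\chi_1(\xi)\chi_2(s/s_D)$, with fixed nonnegative smooth bumps supported in $U$ and in $[1/2,1]$. This function has $C^r$ norm $O(s_D^{-r})$, and $\Phi_D(\chi)\ge cs_D$. Hence $\|\Phi_D\|_{X^*}\ge cD^{-(r+1)\gamma}$, and the functionals $D^\alpha\Phi_D$ are unbounded in norm.

By the Banach--Steinhaus theorem, the subspace $X_0\subset X$ on which they are pointwise bounded is meagre. The set of $\chi\in X$ for which $D^\alpha\Phi_D(\pi+\chi)$ is bounded is empty or a translate of $X_0$, so it is meagre too. Finally, suppose that the density proportional to $\pi+\chi$ gives $\E_\theta L(D\mid\theta)=\lambda+O(D^{-\alpha})$ for some $\lambda$. Subtracting the values at $D$ and $K'D$ shows that $\chi$ lies in this meagre set. \qed

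\section{Proof of Theorem 3}

We analyze $\cM_+$; the other class is symmetric. By \eqref{eq:orth}, examples from $\cM_-$ do not change any preactivation on $\cM_+$. Let $x_i\in\cM_+$ belong to the current batch, and put $\lambda_i=1/(1+e^{f(x_i)})$. Up to a fixed positive factor, its contribution to the update of $z_j^\pm(x)$ is
\[
\pm\lambda_i\,\sigma'(z_j^\pm(x_i))\,(1+x_i\cdot x).
\]
On $\cM_+$, each $z_j^+$ is thus nondecreasing in time and each $z_j^-$ is nonincreasing. By compactness, the increments of a given unit at different points of $\cM_+$ are comparable. In particular $f$ is nondecreasing on $\cM_+$, so the test loss on this class converges monotonically.

\emph{Case 1: initially $z_j^+(x_i)>0$ for some $j$ and some training point $x_i\in\cM_+$.} If all the $z_l^+$ stayed bounded on $\cM_+$, then $\lambda_i$ would stay bounded below. Every visit to $x_i$ would then raise $z_j^+$ by at least a fixed amount, a contradiction. So some $z_l^+$ tends to infinity, uniformly on $\cM_+$. The test loss on this class tends to zero.

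\emph{Case 2: there is no such pair.} The functions $z_j^+$ never change on $\cM_+$. At the positive training points $f\le0$, so $\lambda_i\ge1/2$. Each $z_j^-$ moves in bounded steps, and stops once it is nonpositive at all these points. By comparability of the increments, it converges on $\cM_+$ to an affine function. This limit is nonpositive at each positive training point, since otherwise every visit to that point would lower it by at least a fixed amount.

In the limit, then, each unit is active only on the intersection of $\cM_+$ with a halfspace, and this set contains no training point. The output of the unit there is at most $C|\theta(0)|$. By (F2), the mean loss on this class is $\log2+O(|\theta(0)|\,\varepsilon_S)$.

Let $q_\pm(S)$ be the probability, given $S$, that a standard Gaussian unit is inactive on $S\cap\cM_\pm$. The units are independent, so the two cases give
\[
L(D)=\frac{\log2}2\sum_\pm\E\,q_\pm(S)^m+O(\log D/D).
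\]

At a maximizer $x_\pm$ of $w\cdot x$, the derivative along $\cM_\pm$ vanishes. Hence
\begin{equation}\label{eq:quad}
h_\pm-w\cdot x\le C|w|\,|x-x_\pm|^2\qquad(x\in\cM_\pm).
\end{equation}
So the cap of height $s$ has mass at least $c\min\{1,(s/|w|)^{d/2}\}$. By (F3) and Taylor expansion, this mass is almost surely asymptotic to $\kappa_\pm s^{d/2}$. The proof of Lemma~\ref{lem:cap} applies unchanged to caps in $\cM_\pm$, and gives
\[
\E[q_\pm(S)-q_\pm]\sim\Gamma(1+2/d)\,\E\big[\varphi(h_\pm)\kappa_\pm^{-2/d}\big]\,D^{-2/d}.
\]
The constant is positive because $\kappa_\pm$ is almost surely finite.

Let $r_\pm$ be the covering radius of $S\cap\cM_\pm$ in $\cM_\pm$, taken to be the diameter if this set is empty. Inequality \eqref{eq:quad} gives $0\le q_\pm(S)-q_\pm\le Cr_\pm^2$. By (F2), $\E(q_\pm(S)-q_\pm)^2=O((\log D/D)^{4/d})$. Therefore
\[
\E\,q_\pm(S)^m-q_\pm^m=mq_\pm^{m-1}\,\E[q_\pm(S)-q_\pm]+o(D^{-2/d}).
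\]
Since $q_\pm>0$, and $\log D/D=o(D^{-2/d})$ for $d\ge3$, the theorem follows. \qed

\end{document}
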